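# An elementary proof of Mezzadri's local convergence theorem for weighted horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted linear complementarity problem; Modulus-based methods; Matrix splitting methods; Non-smooth Newton's method

**Abstract.** Mezzadri (2025) recast the weighted horizontal linear complementarity problem as a modulus-based system. For matrices with positive diagonals that satisfy certain entrywise inequalities and an M-matrix condition, he proved local convergence of the modulus-based SOR iteration to the solution that is positive at the nonzero weights. We give a short, self-contained proof of this theorem under a subset of its hypotheses. The proof shows directly that a weighted 1-norm of the error decreases. It needs no spectral radius, no generalized Jacobian, and nothing about M-matrices beyond their definition. We also give short proofs of the reformulation and, under the column $\mathcal W$-property, of the local convergence of the associated Newton's method.

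## 1. Introduction

### 1.1. Formulation of the problem

Given $A,B\in\mathbb R^{n\times n}$ and $q,w\in\mathbb R^n$ with $w\ge0$, the weighted horizontal linear complementarity problem (WHLCP) asks for $\xi,\eta\in\mathbb R^n$ with

$$A\xi-B\eta=q,\qquad \xi,\eta\ge0,\qquad \xi_j\eta_j=w_j\quad(j=1,\dots,n).\tag{1}$$

Weighted complementarity problems are due to Potra [1], and the solvability of (1) was studied by Chi, Gowda and Tao [2]. For $w=0$, modulus-based splitting methods were developed by Bai [3] for the standard problem and by Mezzadri and Galligani [4] for the horizontal one. Mezzadri [5] extended the approach to arbitrary weights.

### 1.2. Aim and novelty

We take as the main theorem of [5] its Theorem 8, which treats the SOR iteration with any number of zero weights. For matrices with positive diagonals, it derives local convergence from entrywise inequalities and an M-matrix condition. It is restated as Theorem 3 below.

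The only earlier proof that we know is the one in [5]. It treats positive and zero weights separately, following Zheng and Vong [6] for the latter, and merges the two estimates in a Bouligand sub-differential. Spectral radii are then bounded using an inequality for inverses of H-matrices, the convergence theorem for M-splittings [7], and comparison theorems for non-negative matrices. Attraction follows from Ostrowski's theorem [8] and a non-smooth version of it [9].

Our proof uses none of these results. It has three steps.

1. Near a solution, the residual is $2Ke$ up to second order, where $e$ is the error and $K$ has explicit columns (Lemma 1).
2. Let $M$ be the splitting matrix. If both $K$ and $M-K$ dominate a fixed M-matrix, an explicit norm of the error decreases (Lemma 2).
3. The hypotheses of the theorem give these two dominations entry by entry.

The same steps yield Theorems 4–7 and 9 of [5]. We also reprove its Theorems 1–3, so every theorem of [5] is covered, with one misprinted formula corrected. Theorem 1 and Section 3 below are not needed for the main proof.

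Several ingredients are known. The M-matrix $C$ of Theorem 3 and the idea of estimating against $2C$ come from [5], whose computations also use the second identity in (10). Writing increments through diagonal slopes is standard in error bounds; see Chen and Xiang [10] and, for horizontal problems, Li and Wu [11]. Weights derived from an M-matrix are classical [12], and using one weight vector for a family of matrices is the idea of a common linear copositive Lyapunov function [13]. For projected methods with $w=0$, diagonal dominance is used in [14] and weighted maximum norms in [15]. Our contribution is the symmetric condition on $K$ and $M-K$, together with the direct estimate that replaces the spectral and non-smooth analysis.

### 1.3. Definitions and notation

Absolute values and inequalities are entrywise. We write $\mathbf 1$ for the vector of ones and $A_{\cdot j}$ for column $j$ of $A$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{jj}|$ and off-diagonal entries $-|a_{ij}|$. An *M-matrix* is a non-singular matrix $C$ with non-positive off-diagonal entries and $C^{-1}\ge0$. We say that $K$ *dominates* $C$, and write $K\succeq C$, if

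$$k_{jj}\ge c_{jj}\ \text{ for all } j,\qquad |k_{ij}|\le-c_{ij}\ \text{ for all } i\ne j.$$

A *column representative* of $\{A,B\}$ is a matrix whose $j$-th column is $A_{\cdot j}$ or $B_{\cdot j}$, for each $j$. The pair is a *column M-set* if all its representatives are M-matrices. It has the *column $\mathcal W$-property* if their determinants are nonzero and of one sign [16]. This property, assumed throughout [5], makes (1) uniquely solvable [2]. Our convergence statements concern a given solution, so we assume it only in Section 3.

A fixed point is *attracting* if the iteration is well defined and converges to it from every sufficiently close starting point. As in [5], the indices are ordered so that $w_j=0$ for $j\le p$ and $w_j>0$ for $j>p$, where $0\le p\le n$.

## 2. The modulus-based formulation of the WHLCP

Let $X=\{x\in\mathbb R^n: x_j\ne0\text{ for }j>p\}$. For $x\in X$, put $\tilde x_j=0$ for $j\le p$ and $\tilde x_j=w_j/(4x_j)$ for $j>p$. Define

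$$\varphi(x)=|x|+x+|\tilde x|-\tilde x,\qquad \psi(x)=|x|-x+|\tilde x|+\tilde x.$$

In components,

$$(\varphi_j,\psi_j)=\begin{cases}(2x_j,\ 2\tilde x_j)&\text{if }x_j\ge0,\\ (-2\tilde x_j,\ -2x_j)&\text{if }x_j<0.\end{cases}\tag{2}$$

Let $\Gamma=\operatorname{diag}(\gamma_j)$ and $\Omega=\operatorname{diag}(\omega_j)$ have positive diagonals, with $\gamma_j\omega_j=1$ for $j>p$. After collecting terms, the modulus-based system [5, Eq. (14)] reads

$$A\Gamma\varphi(x)-B\Omega\psi(x)=q.\tag{3}$$

**Theorem 1** ([5, Theorem 1]). *If $x\in X$ solves (3), then $(\Gamma\varphi(x),\Omega\psi(x))$ solves (1). Conversely, each solution $(\xi,\eta)$ of (1) arises in this way from exactly $2^{n-p}$ solutions of (3), namely those with*

$$x_j=\frac{\xi_j}{2\gamma_j}-\frac{\eta_j}{2\omega_j}\quad(j\le p),\qquad x_j\in\Big\{\frac{\xi_j}{2\gamma_j},\,-\frac{\eta_j}{2\omega_j}\Big\}\quad(j>p).$$

**Proof.** By (2), $\varphi_j,\psi_j\ge0$ and $\varphi_j\psi_j=w_j$. Since $\gamma_j\omega_jw_j=w_j$, the first claim follows.

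Conversely, $u=\xi_j/\gamma_j$ and $z=\eta_j/\omega_j$ are non-negative with $uz=w_j$, and we must solve $(\varphi_j,\psi_j)=(u,z)$. If $j\le p$, one of $u,z$ vanishes and the only solution is $x_j=(u-z)/2$. If $j>p$, both are positive, and the two lines of (2) give $x_j=u/2$ and $x_j=-z/2$. Each resulting $x$ solves (3), because $A\xi-B\eta=q$. $\square$

**Remark 1.** For $j\le p$, the formula printed in [5] multiplies by the parameters instead of dividing by them. This is a misprint: for $n=p=1$, $A=B=q=1$ and $\Gamma=2$, it gives $x=1$, whereas (3) is solved by $x=1/4$.

From now on we use the scaling of [5, Section 4]. Let $\gamma>0$, and let $\Theta$ be a positive diagonal matrix with $\theta_{jj}=\gamma^2$ for $j>p$. With $\Gamma=\gamma^{-1}I$, $\Omega=\gamma^{-1}\Theta$ and $\hat B=B\Theta$, the system (3) becomes

$$f(x):=A\varphi(x)-\hat B\psi(x)-\gamma q=0.\tag{4}$$

Fix a solution $x^*\in X$ of (4), and put

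$$d_j=0\quad(j\le p),\qquad d_j=\frac{w_j}{4(x_j^*)^2}\quad(j>p),\qquad D_w=\operatorname{diag}(d_j).\tag{5}$$

Let $\mathcal K$ be the set of matrices $K$ with columns

$$K_{\cdot j}=\begin{cases}s_jA_{\cdot j}+(1-s_j)\hat B_{\cdot j}&\text{if }j\le p,\\ A_{\cdot j}+d_j\hat B_{\cdot j}&\text{if }j>p,\ x_j^*>0,\\ d_jA_{\cdot j}+\hat B_{\cdot j}&\text{if }j>p,\ x_j^*<0,\end{cases}\tag{6}$$

where $s_1,\dots,s_p$ range over $[0,1]$.

**Lemma 1.** *Let $x=x^*+e$, with $|e_j|<|x_j^*|/2$ for $j>p$. Then*

$$f(x)=2Ke+r,\qquad \|r\|_1\le\kappa\|e\|_1^2,$$

*where $K\in\mathcal K$ may depend on $x$ and the constant $\kappa$ does not.*

**Proof.** For $j\le p$, we have $\big||x_j|-|x_j^*|\big|\le|e_j|$. Hence we may choose $s_j\in[0,1]$ with

$$|x_j|-|x_j^*|=(2s_j-1)e_j.\tag{7}$$

The increments of $\varphi_j$ and $\psi_j$ from $x^*$ to $x$ are then $2s_je_j$ and $-2(1-s_j)e_j$.

For $j>p$, the same line of (2) applies to $x_j$ and $x_j^*$, and

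$$\tilde x_j-\tilde x_j^*=-d_je_j+d_je_j^2/x_j,\qquad |x_j|>|x_j^*|/2.$$

Insert these increments in $f(x)=f(x)-f(x^*)$. The terms containing $e_j^2/x_j$ form $r$, and the others form $2Ke$. $\square$

## 3. Modulus-based non-smooth Newton's method

For $x\in X$, let $\partial F(x)$ consist of the matrices $2K'$, where $K'$ is given by (5)–(6) with $x$ in place of $x^*$, and the $s_j\in[0,1]$ satisfy $(2s_j-1)x_j=|x_j|$. For $\gamma=1$ and $\Theta=I$, this is the generalized Jacobian of [5, Eq. (22)].

**Method 1** ([5]). *From $x^{(0)}\in X$, compute $x^{(\ell+1)}=x^{(\ell)}-V_\ell^{-1}f(x^{(\ell)})$ with any $V_\ell\in\partial F(x^{(\ell)})$.*

The non-singularity below goes back to Sznajder and Gowda [16], and the error estimate is the usual one for Newton's method [17]. Both can be checked directly.

**Theorem 2** ([5, Theorems 2 and 3]). *Let $\{A,B\}$ have the column $\mathcal W$-property, and let $x^*$ solve (4). Then every matrix in $\partial F(x^*)$ is non-singular, and Method 1 converges to $x^*$ from every sufficiently close starting point. The convergence is quadratic.*

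**Proof.** Let $K\in\mathcal K$. By multilinearity, $\det K$ is a combination of determinants of column representatives of $\{A,B\}$, with non-negative coefficients that are not all zero. Hence $\det K\ne0$, which proves the first claim. As $\mathcal K$ is compact, all matrices close enough to $2\mathcal K$ have uniformly bounded inverses.

Let $x=x^*+e$ be close to $x^*$, and let $V\in\partial F(x)$ have parameters $s_j$. Whenever $x_j^*\ne0$, the numbers $x_j$ and $x_j^*$ have the same sign. So $(2s_j-1)x_j^*=|x_j^*|$ for all $j\le p$, and (7) holds with these $s_j$. The corresponding $K$ in Lemma 1 satisfies $V-2K=O(\|e\|_1)$. Therefore

$$x-V^{-1}f(x)-x^*=V^{-1}\big((V-2K)e-r\big)=O(\|e\|_1^2),$$

uniformly in $V$. A small ball around $x^*$ is thus invariant, and the iterates in it converge quadratically. $\square$

## 4. Modulus-based matrix splitting methods

### 4.1. Formulation of the method

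Take splittings $A=M_A-N_A$ and $B=M_B-N_B$, and put $M=M_A+M_B\Theta$. Since $N_A+N_B\Theta=M-A-\hat B$, the right-hand side of the iteration [5, Eq. (30)] at $x$ is $Mx-f(x)$. The method therefore takes the following form.

**Method 2** ([5]). *From $x^{(0)}\in X$, compute $x^{(\ell+1)}=g(x^{(\ell)})$, where $g(x)=x-M^{-1}f(x)$.*

Write $A=D_A-L_A-U_A$, with diagonal, strictly lower triangular and strictly upper triangular terms. For $\alpha>0$, the AOR splitting is

$$M_A=\frac{D_A-\beta L_A}{\alpha},\qquad N_A=\frac{(1-\alpha)D_A+(\alpha-\beta)L_A+\alpha U_A}{\alpha},\tag{8}$$

and likewise for $B$. SOR is the case $\beta=\alpha$, and Jacobi is the case $\alpha=1$, $\beta=0$.

### 4.2. Convergence analysis

#### 4.2.1. An auxiliary lemma

**Lemma 2.** *Suppose that $C$ is an M-matrix with $K\succeq C$ and $M-K\succeq C$ for every $K\in\mathcal K$. Then $M$ is non-singular and $x^*$ is attracting for Method 2.*

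**Proof.** Every $K\in\mathcal K$ satisfies

$$|M-2K|\le\langle M\rangle-2C.\tag{9}$$

This follows, on and off the diagonal respectively, from the scalar identities

$$m-|m-2k|=2\min\{k,m-k\},\qquad |m|+|m-2k|=2\max\{|k|,|m-k|\}.\tag{10}$$

Put $v^T=\mathbf 1^TC^{-1}\ge0$ and $\mu^T=v^T\langle M\rangle$. By (9), $\mu^T\ge2v^TC=2\cdot\mathbf 1^T$, so $\|y\|_\mu:=\mu^T|y|$ is a norm. The triangle inequality gives $\langle M\rangle|y|\le|My|$, and hence

$$\|y\|_\mu\le v^T|My|\qquad(y\in\mathbb R^n).$$

In particular, $M$ is non-singular. For $x=x^*+e$ near $x^*$, Lemma 1 gives $M(g(x)-x^*)=(M-2K)e-r$. Thus

$$\|g(x)-x^*\|_\mu\le v^T(\langle M\rangle-2C)|e|+v^T|r|=\|e\|_\mu-2\|e\|_1+v^T|r|.$$

On a small $\|\cdot\|_\mu$-ball around $x^*$, contained in $X$, we have $v^T|r|\le\|e\|_1$. There

$$\|g(x)-x^*\|_\mu\le\Big(1-\frac1{\max_j\mu_j}\Big)\|x-x^*\|_\mu.$$

So $g$ maps the ball into itself, and the iterates converge to $x^*$. $\square$

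#### 4.2.2. Convergence for arbitrary $p$

**Theorem 3** ([5, Theorem 8]). *Let $A,B$ have positive diagonal entries, and let $x^*$ solve (4) with $x_j^*>0$ for $j>p$. Consider the SOR splitting with $\alpha>0$, and assume that:*

*(a) $\hat b_{jj}(1-2\alpha d_j)>(2\alpha-1)a_{jj}$ for $j=1,\dots,n$;*

*(b) $[\langle M_B\rangle\Theta]_{\cdot j}\ge\langle M_A\rangle_{\cdot j}$ and $|N_B\Theta|_{\cdot j}\le|N_A|_{\cdot j}$ for $j\le p$;*

*(c) $[|L_B|\Theta]_{\cdot j}\le|L_A|_{\cdot j}$ for $j>p$;*

*(d) $C=\langle A\rangle+\langle B\rangle\Theta D_w$ is an M-matrix.*

*Then $x^*$ is attracting for Method 2. The same conclusion holds if (d) is replaced by the assumption that $\{\langle A\rangle,\langle A\rangle+\langle B\rangle\Theta D_w\}$ is a column M-set.*

**Proof.** The last assumption implies (d), because $C$ is a column representative of that pair. It therefore suffices to verify the two dominations of Lemma 2.

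Fix $K\in\mathcal K$ and a position $(i,j)$. Let $a,b,c,k,m$ be the entries of $A,\hat B,C,K,M$ at that position. Then $m$ equals $(a+b)/\alpha$ on the diagonal, $a+b$ below it, and $0$ above it.

*Columns $j>p$.* Here $k=a+d_jb$.

- On the diagonal, $k=c$. Condition (a) says that $m>2k$, so $m-k>c$.
- Off the diagonal, $|k|\le|a|+d_j|b|=-c$. Above the diagonal, $m-k=-k$. Below it, (c) gives $|m-k|=|b-d_jb|\le|a|+d_j|b|=-c$.

*Columns $j\le p$.* Here $d_j=0$ and $k=s_ja+(1-s_j)b$.

- On the diagonal, $c=a$, and the first inequality in (b) gives $a\le k\le b$. Moreover $\alpha\le1$: otherwise the second inequality in (b) would give $b\le a$, while (a) would give $b>a$. Hence $m-k\ge a+b-k\ge a$.
- Off the diagonal, (b) gives $|b|\le|a|=-c$. Both $k$ and $a+b-k$ are convex combinations of $a$ and $b$, and $m-k$ is either $-k$ or $a+b-k$. So $|k|\le-c$ and $|m-k|\le-c$.

Thus $K\succeq C$ and $M-K\succeq C$, and Lemma 2 applies. $\square$

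**Remark 2.** Each of (a)–(d) is a hypothesis of [5, Theorem 8], where $D_w$ is called $\tilde D_w^+$. Condition (a) is the inequality $D_B\Theta(I-2\alpha\tilde D_w^+)>-(1-2\alpha)D_A$ between diagonals. Our $C$ is the matrix $C$ of that theorem, since $d_j=0$ for $j\le p$. The other hypotheses made there are that $\alpha<2$, that $I-2\alpha D_w$ has a positive diagonal, and that $M$ is an $H_+$-matrix. We have not used them.

**Remark 3.** The proof shows that, when $p\ge1$, the hypotheses of [5, Theorem 8] can hold only for $\alpha\le1$. To treat $1<\alpha<2$, keep (b) and (c), and impose (a) only for $j>p$. In the first $p$ diagonal positions, (b) gives $k=a=b$, so $m-k=(2/\alpha-1)a$. All other checks are unchanged. Hence $x^*$ is attracting if multiplying the first $p$ diagonal entries of $C$ by $2/\alpha-1$ produces an M-matrix.

This factor cannot be omitted. Take $n=p=2$, $\Theta=I$ and

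$$A=B=\begin{pmatrix}1&-\tau\\ \tau&1\end{pmatrix},\qquad \frac2\alpha-1<\tau<1.$$

Then (b)–(d) hold, and $g$ is affine with linear part $G=I-2M^{-1}A$. The determinant of $I+G$ has the sign of $\det(M-A)=(2/\alpha-1)^2-\tau^2<0$. So $G$ has a real eigenvalue below $-1$, and $x^*$ is not attracting.

#### 4.2.3. The case $p=0$: other splittings and the negative solution

**Corollary 1.** *Let $p=0$, let $A,B$ have positive diagonal entries, and use the AOR splitting with $\alpha>0$ and $0\le\beta\le\alpha$.*

*(I) A solution $x^*>0$ of (4) is attracting if (a) and (d) hold and, when $\beta>0$, also (c).*

*(II) A solution $x^*<0$ of (4) is attracting if the same conditions hold with $A$ and $\hat B$ interchanged.*

**Proof.** In (I), only the entries of $M-K$ below the diagonal differ from those in the proof of Theorem 3. With $\lambda=\beta/\alpha\in[0,1]$, they are

$$m-k=\lambda(a+b-k)+(1-\lambda)(-k).$$

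We have seen that $|k|\le-c$, and that $|a+b-k|\le-c$ under (c). Thus $|m-k|\le-c$, and (c) is unnecessary if $\lambda=0$.

For (II), interchanging $A$ and $\hat B$ exchanges the last two lines of (6) and leaves $M$ unchanged. The same verification therefore applies. $\square$

The Jacobi case of Corollary 1 gives [5, Theorems 4 and 5]. The SOR case gives [5, Theorems 6 and 7] and, with $B=I$, [5, Theorem 9].

**Remark 4.** Two variants of (I) noted in [5] follow by lowering entries of $C$ in Lemma 2. For SOR without (c), the bound $|m-k|\le|b|+d_j|b|$ below the diagonal shows that it suffices for $C-|L_B|\Theta$ to be an M-matrix. For AOR with $\lambda>1$ and (c), the bound $|m-k|\le(2\lambda-1)|a|+d_j|b|$ shows the same for $C-2(\lambda-1)|L_A|$. Condition (a) is kept in both cases.

## 5. Conclusions

Under the hypotheses of [5, Theorem 8], local convergence of the modulus-based SOR method follows from an expansion of the residual, two scalar identities and the triangle inequality. One norm serves for every matrix in $\mathcal K$, so the points where the absolute value is not differentiable need no separate theory. Lemma 2 places no restriction on the form of $M$ or on the signs of $x^*$. Other splittings and sign patterns can therefore be tested by the same entrywise comparison.
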